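\documentclass[preprint, 12pt]{elsarticle}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\pr}{\mathsf{P}}
\newcommand{\ex}{\mathsf{E}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{thm}{Theorem}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\numberwithin{equation}{section}

\begin{document}

\title{The Stochastic Knapsack Game with Private Inventories: When Is a Competitor's Stock Worth Knowing?}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Sellers with private inventories compete for $T$ buyers who post i.i.d.\ prices in $[0,1]$, and a rejected buyer moves among the sellers according to a Markov chain. Let $\gamma$ be the largest fraction of a seller's demand that its competitors can take away. Suppose the price density never rises by more than a factor $1/\gamma$. We show that a seller who watches only its own sales then secures its share of the optimal cartel revenue up to $O(\sqrt T)$, whatever the others hold or do. The error is $O(\log T)$ if the condition holds with a margin. Every equilibrium under every prior is therefore efficient to the same order. For weighted random selection and continuous positive densities, the factor is sharp. When it is exceeded, some prior (correlated, if there are three or more sellers) admits an $O(\sqrt T)$-equilibrium that loses a constant fraction of the revenue, and disclosing the inventories removes this loss. For two equally weighted sellers the critical factor is two, and under any price distribution their equilibria retain $82\%$ of the cartel revenue, up to $O(\sqrt T)$.
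\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

In the stochastic knapsack problem, a seller with a limited stock and a deadline decides which of a stream of price offers to accept. Lu~\cite{Lu} turned this problem into a game. Several sellers face the same buyers, their sales are public, and their initial inventories are private. He analyzed a static selection rule, under which an accepting seller is chosen with a fixed probability, and also mentioned weighted selection among the accepting sellers. Under the static rule, a seller's chance of a sale does not depend on its competitors. Under weighted selection it does: a competitor who is short of stock rejects more buyers, and they spill over to the others.

This raises the question of what a competitor's inventory is worth knowing. A seller can try to infer it from sales, but the competitor can imitate a seller with a different stock. We ask when a seller can dispense with this information, and when secrecy can make the market inefficient.

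The answer depends on the shape of the price distribution. Let $\gamma_n$ be the fraction of its demand that seller $n$ loses when all competitors accept, and let $f$ be the price density on $(0,1)$. The relevant condition is
\[
f(y)\ge \gamma_n f(y')\qquad\text{whenever } y<y'.
\]
Every nonincreasing density satisfies it. Under this condition and any Markov selection rule, seller $n$ can secure an explicit share of the cartel revenue without knowing anything about the other inventories. The error is $O(\sqrt T)$, or $O(\log T)$ if the inequality has a margin. The shares add up to an upper bound on total revenue. So if the condition holds for all sellers, it determines every seller's revenue in every equilibrium to that accuracy.

For weighted selection and continuous positive densities, the condition is also necessary for all $o(T)$-equilibria, under all joint priors, to be asymptotically efficient. For arbitrary distributions, including the discrete ones of~\cite{Lu}, we prove a multiplicative guarantee.

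Dynamic competition with known capacities is studied in~\cite{GallegoHu,MT}. Garcia, Janssen and Shopova~\cite{GJS} consider price setting with private capacities, and find that disclosure and espionage raise profits. The accept-or-reject games closest to ours have one unit per player and no private information~\cite{EFK,GPR}. For independent, nonidentical offers and uniform tie-breaking, Ezra, Feldman and Kupfer~\cite{EFK} show that equilibria achieve half of the optimal welfare. They propose multiple selections and nonuniform tie-breaking as further directions.

Our first strategy is a form of the adaptive pacing of Balseiro and Gur~\cite{BalseiroGur}, who show that pacing is an approximate equilibrium in auctions with many bidders. Gaitonde et al.~\cite{Gaitonde} prove that pacing by all bidders achieves half of the optimal liquid welfare. Pacing against a strategic opponent with a budget is studied in~\cite{FKKMT,FST}. Here the number of sellers is fixed, and under the density condition every equilibrium is asymptotically fully efficient.

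Three other ideas are borrowed. Mannor, Tsitsiklis and Yu~\cite{MTY} showed that a constrained learner can attain the convex envelope of its hindsight benchmark, and our condition arose from asking when that envelope loses nothing. The logarithmic strategy adapts follow-the-leader for strongly convex losses~\cite{HAK}. The converse uses the nonrevealing strategies of Aumann and Maschler~\cite{AM}.

Sec.~\ref{sec:models} describes the model and the shares. Sec.~\ref{sec:balance} gives a one-period inequality and two strategies. Sec.~\ref{sec:main} states the main theorems and their consequences, and Sec.~\ref{sec:conclusions} concludes. The theorems are proved in the appendices.

\section{Models and Preliminaries}
\label{sec:models}

\subsection{Model Descriptions}

There are $N$ sellers and $T$ periods. The integer inventories $C_1,\dots,C_N$ have an arbitrary joint prior, and we write $c_n=C_n/T$. The prices $P_t\in[0,1]$ are i.i.d.\ and independent of the inventories. Put
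\[
G(w)=\pr[P>w],\qquad \Psi(y)=\ex(P-y)^+=\int_y^\infty G(w)\,dw .
\]
In each period the sellers see the price, and those with stock decide simultaneously whether to accept it. At most one of them is selected, and sells one unit at that price. Leftover stock has no value.

Each seller knows its own inventory, the past prices and who made each sale. The positive results also allow any further information about inventories and past play. An \emph{$\varepsilon$-equilibrium} is a strategy profile in which no seller can raise its ex ante expected revenue by more than $\varepsilon$. The case $\varepsilon=0$ is Bayes--Nash equilibrium.

Selection follows the Markov chain choice model~\cite{BGG,FT}. Each buyer independently runs a fixed Markov chain on $\{0,1,\dots,N\}$, with $0$ absorbing, and buys from the first accepting seller visited, if any. For a set $A$ of sellers, let $\phi_n(A)$ be the probability that the first state of $A$ to be visited is $n$. Let $h_{mn}(A)$ be the same probability when the chain starts at $m$. For $A\ni n$, the quantity $\phi_n(A)$ is nonincreasing in $A$. Define
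\[
\lambda_n=\phi_n(\{1,\dots,N\}),\qquad \mu_n=\phi_n(\{n\}),\qquad \gamma_n=1-\lambda_n/\mu_n ,
\]
where we assume $\mu_n>0$. Given positive weights $\pi_n$ with sum one, three examples are:
\begin{itemize}
\item the \emph{static rule} of~\cite{Lu}, one draw from $\pi$, for which $\gamma_n=0$;
\item the \emph{weighted rule}, repeated draws from $\pi$, for which $\phi_n(A)=\pi_n/\sum_{m\in A}\pi_m$ and $\gamma_n=1-\pi_n$;
\item a fixed priority order, for which $\gamma_n=1$ for all sellers but the first.
\end{itemize}

For $n\in A\cap B$ we have
\begin{equation}
\label{eqn:markov}
\phi_n(A)\le \phi_n(B)+\sum_{m\notin A}\phi_m(B)h_{mn}(A),
\end{equation}
with equality if $A\subseteq B$. Indeed, by the strong Markov property, the right side is the probability that the chain visits $B$ and that, from then on, its first state in $A$ is $n$. This event contains the one on the left, and the two coincide if $A\subseteq B$.

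\subsection{The Shares of the Cartel Revenue}

Imagine a unit mass of buyers served in decreasing order of price, with seller $m$ accepting until it has sold $c_m$. After a mass $z$ has been served, the sales $g_m(z)$ and the set $A[z]$ of sellers with stock satisfy
\[
g_m(z)=\int_0^z\phi_m(A[z'])\,dz',\qquad A[z]=\{m: g_m(z)<c_m\}.
\]
These equations define $g$ in at most $N+1$ linear pieces. The \emph{share} of seller $n$ and the total are
\[
v_n(\bc)=\int_0^1 g_n(G(w))\,dw,\qquad V(\bc)=\sum_n v_n(\bc).
\]
Under the weighted rule with equal weights, this is the serial rule of Moulin and Shenker~\cite{MS}, applied to revenue. Integrating the equality case of \eqref{eqn:markov} gives
\begin{equation}
\label{eqn:fluid}
g_n(z)=z\phi_n(A)-\sum_{m\notin A}h_{mn}(A)c_m\qquad\text{for } n\in A=A[z].
\end{equation}

\begin{pro}
\label{pro:upper}
For given inventories, the expected total revenue of any strategy profile, even a centrally coordinated one, is at most $TV(\bc)$.
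\end{pro}
{\bf Proof } Fix $w$ and put $A=A[G(w)]$. Let $\phi=\sum_{n\in A}\phi_n(A)$ and $h_m=\sum_{n\in A}h_{mn}(A)$, so that $h_m=1$ on $A$. For every set $B$ we have $\sum_m\phi_m(B)h_m\le\phi$, since the left side is the probability of visiting $B$ and then, or later, $A$. If $Tx_m$ is the expected number of sales of seller $m$ at prices above $w$, it follows that
\[
\sum_m x_m\le G(w)\phi+\sum_{m\notin A}(1-h_m)c_m=\sum_m g_m(G(w)),
\]
where the equality comes from \eqref{eqn:fluid}. Integrate over $w$. $\Box$

\section{A Balance Inequality That Ignores the Competitors}
\label{sec:balance}

In~\cite{Lu}, a seller accepts when a balance inequality holds between the price and the expected marginal value of a unit. We replace the marginal value by a threshold computed from the seller's own sales.

Fix the inventories and a seller $n$, and write $C=C_n$ and $c=c_n$. We may assume $1\le C\le T$, since a seller without stock has share zero and units beyond $T$ affect neither sales nor shares. Let $S_t$ be the indicator that $n$ sells in period $t$.

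Suppose that in some period $n$ accepts exactly the prices above $y\ge0$, where $y$ is determined by the past. Condition on the entire past. Let $r$ be the expected revenue of $n$ in this period, $s$ its probability of a sale, and $X(w)$ its probability of a sale at a price above $w$. Let $u_m$ be the probability that competitor $m$ sells. Then
\begin{equation}
\label{eqn:layers}
r-ys=\int_y^\infty X(w)\,dw .
\end{equation}
Apply \eqref{eqn:markov} on the event $\{P>w\}$, with $B$ the set of accepting sellers. However the competitors behave, we obtain
\begin{equation}
\label{eqn:level}
X(w)\ge G(w)\phi_n(A)-\sum_{m\notin A}h_{mn}(A)u_m\qquad(w\ge y,\ A\ni n).
\end{equation}

For $\delta\ge0$, we say that \emph{condition $D_n(\delta)$} holds if the price has a density $f$, apart from a possible atom at zero, and
\[
f(y)\ge\gamma_n f(y')+\delta\qquad\text{for all } 0<y<y'<1 .
\]
This forces $f\ge\delta$ on $(0,1)$, so $\delta\le1$. We set $f=0$ above $1$.

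\begin{pro}
\label{pro:key}
Under $D_n(\delta)$, there are numbers $y^*\in[0,1]$ and $b_m\ge0$, independent of the play, such that for every threshold $y\in[0,1]$,
\begin{equation}
\label{eqn:key}
r+\sum_{m\ne n}b_m(u_m-c_m)\ \ge\ v_n(\bc)+y(s-c)+\frac{\lambda_n\delta}{2}(y-y^*)^2 .
\end{equation}
For $y>1$ the inequality holds without the last term.
\end{pro}
{\bf Proof } The sets $A_w=A[G(w)]$ increase with $w$, and $n\in A_1$. Let $y^*=\inf\{w\ge0:n\in A_w\}$, put $a(w)=\phi_n(A_w)$, and define
\begin{align*}
b_m&=\int_0^1\one\{m\notin A_{y^*+x}\}\,h_{mn}(A_{y^*+x})\,dx,\\
\Lambda(y)&=cy+\int_0^1a(y^*+x)G(y+x)\,dx .
\end{align*}
Apply \eqref{eqn:level} at the price $w=y+x$ with the set $A=A_{y^*+x}$, and integrate over $x\in(0,1)$. By \eqref{eqn:layers},
\begin{equation}
\label{eqn:shift}
r-y(s-c)+\sum_{m\ne n} b_mu_m\ge\Lambda(y).
\end{equation}
For $w<y^*$ we have $g_n(G(w))=c$, and for $w>y^*$ formula \eqref{eqn:fluid} applies. Hence
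\[
\Lambda(y^*)=v_n(\bc)+\sum_{m\ne n} b_mc_m .
\]

It remains to compare $\Lambda(y)$ with $\Lambda(y^*)$. On $(0,1)$, the function $x\mapsto a(y^*+x)$ is a nonincreasing step function with values in $[\lambda_n,\mu_n]$. Let $a_0$ be its initial value, and let it drop by $\nu_j$ at $x_j$. Then $\sum_j\nu_j\le a_0-\lambda_n\le\gamma_na_0$, and
\[
\Lambda(y)=cy+a_0\Psi(y)-\sum_j\nu_j\Psi(y+x_j).
\]
Thus $\Lambda'$ is absolutely continuous, and $D_n(\delta)$ gives, almost everywhere on $(0,1)$,
\[
\Lambda''(y)=a_0f(y)-\sum_j\nu_jf(y+x_j)\ge a_0\delta\ge\lambda_n\delta .
\]
Moreover,
\[
\Lambda'(y^*)=c-\int_{y^*}^1a(w)f(w)\,dw=c-g_n(G(y^*)).
\]
This is nonnegative, and by continuity it vanishes if $y^*>0$. So $\Lambda(y)\ge\Lambda(y^*)+\lambda_n\delta(y-y^*)^2/2$ on $[0,1]$. For $y>1$ we have $\Lambda(y)=cy\ge\Lambda(1)$. Substituting in \eqref{eqn:shift} completes the proof. $\Box$

\medskip
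\noindent
{\bf Remark } The seller knows neither $y^*$ nor the $b_m$, and does not need to. Summed over time, the terms $b_m(u_m-c_m)$ have nonpositive expectation, because competitors cannot sell more than they hold. The term $y(s-c)$ involves only the seller's own threshold and sales. The following two strategies control it, and each runs until the stock is exhausted.

\medskip
\noindent
{\bf Pacing.} Let $Z_t=\sum_{j\le t}(S_j-c)$ be the seller's lead over an even schedule. In period $t$, accept if and only if
\[
P_t>y_t:=Z_{t-1}^+/\sqrt C .
\]

\noindent
{\bf Averaged pacing.} Fix $\kappa>0$ and let $M=4/\kappa$. Starting from $Z_0=0$, set
\begin{equation}
\label{eqn:averaged}
y_t=\frac{\sum_{j<t}y_j+Z_{t-1}/(2\kappa)}{M+t-1}+\frac{Z_{t-1}}{\kappa(M+T-t)} .
\end{equation}
Let $\bar y_t$ be the point of $[0,1]$ nearest to $y_t$, and put $E_t=y_t-\bar y_t$. Accept if and only if $P_t>\bar y_t$. Then update $Z_t=Z_{t-1}+\xi_t$, where
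\[
\xi_t=\begin{cases}S_t-c&\text{if }0\le y_t\le1,\\ 1-c-E_t&\text{if }y_t<0,\\ -c-E_t&\text{if }y_t>1.\end{cases}
\]

\section{The Value of Inventory Information and its Implications in Revenue Management}
\label{sec:main}

The first theorem says what a seller can guarantee on its own. Its proof is in \ref{sec:proof1}.

\begin{thm}
\label{thm:secure}
Under any Markov selection rule, the following bounds on the expected revenue of seller $n$ hold for every inventory vector and all strategies of the competitors.
\begin{itemize}
\item[(1)] Under $D_n(0)$, pacing earns at least $Tv_n(\bc)-2\sqrt{C_n}-2$.
\item[(2)] Under $D_n(\delta)$, averaged pacing with $0<\kappa\le\lambda_n\delta/4$ earns at least
\[
Tv_n(\bc)-6-\frac2\kappa\log(1+T).
\]
\item[(3)] For every price distribution on $[0,1]$, pacing earns at least
\[
\rho_nTv_n(\bc)-2\sqrt{C_n}-2,\qquad\text{where }\ \rho_n=\frac{2\sqrt{1-\gamma_n}}{1+\sqrt{1-\gamma_n}} .
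\]
\end{itemize}
In (1) and (3), $C_n$ may be replaced by $\min\{C_n,T\}$.
\end{thm}

The order in (2) cannot be improved in general. With uniform prices, even a monopolist can lose order $\log T$ against the hindsight optimum~\cite{Bray}, and that optimum is at most $TV$.

The second theorem shows that the factor $\gamma_n$ in the condition is exact for the weighted rule. Its proof is in \ref{sec:proof2}.

\begin{thm}
\label{thm:converse}
Consider the weighted rule with $N\ge2$. Suppose that, apart from a possible atom at zero, the price has a continuous positive density on $[0,1]$, and that $D_n(0)$ fails. Then there is $\omega>0$ such that, for all large $T$, some prior on two equally likely inventory vectors with the same $C_n$ has the following properties.
\begin{itemize}
\item[(1)] The competitors have strategies that hold every strategy of seller $n$ to at most $T\ex v_n(\bc)-\omega T$.
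\item[(2)] There is an $O(\sqrt T)$-equilibrium whose expected total revenue is at most $T\ex V(\bc)-\omega T$.
\item[(3)] If the inventories are disclosed at the start, every $\varepsilon$-equilibrium has expected total revenue at least $T\ex V(\bc)-O(\sqrt T+\varepsilon)$.
\end{itemize}
\end{thm}

We can now answer the questions of the introduction.

\begin{pro}
\label{pro:equilibria}
Suppose that $D_n(0)$ holds for every $n$, and let $K=2\sqrt T+2$. If $D_n(\delta)$ holds for every $n$ and $\kappa=\min_n\lambda_n\delta/4>0$, one may instead take $K=6+(2/\kappa)\log(1+T)$. Under any prior and any information about inventories, the expected revenues $U_n$ in any $\varepsilon$-equilibrium satisfy
\[
-(K+\varepsilon)\le U_n-T\ex v_n(\bc)\le(N-1)(K+\varepsilon).
\]
The profile in which all sellers use the corresponding pacing strategy is an $NK$-equilibrium at every inventory vector.
\end{pro}
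{\bf Proof } The lower bound holds because each seller can deviate to the strategy of Theorem~\ref{thm:secure}. Subtracting the competitors' lower bounds from Proposition~\ref{pro:upper} gives the upper bound. In the same way, a seller facing pacing competitors earns at most $Tv_n+(N-1)K$, while pacing gives it at least $Tv_n-K$. $\Box$

\medskip
\noindent
{\bf Remark } Under these conditions, disclosure or espionage changes a seller's equilibrium revenue by at most $NK$, whichever equilibria are played before and after. A merger of all sellers gains at most $NK$ as well.

\begin{pro}
Under the weighted rule with a continuous positive density on $[0,1]$, all sequences of $o(T)$-equilibria, under all joint priors, have expected total revenue $T\ex V(\bc)-o(T)$ if and only if
\[
f(y)\ge\Big(1-\min_n\pi_n\Big)f(y')\qquad\text{for all } 0<y<y'<1 .
\]
\end{pro}
{\bf Proof } Combine Proposition~\ref{pro:equilibria} with Theorem~\ref{thm:converse}(2). $\Box$

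\medskip
\noindent
{\bf Remark } For two equally weighted sellers, the condition says that the density never more than doubles as the price rises. The necessity statement has two limits. It concerns approximate equilibria, whose threats need not be sequentially rational. Also, for $N\ge3$ its prior correlates the competitors' inventories, whereas for $N=2$ only one inventory is random. The sufficiency statement has neither restriction.

\medskip
The deviation argument above, with Theorem~\ref{thm:secure}(3), also covers discrete prices.

\begin{pro}
For any price distribution on $[0,1]$, any Markov rule and any prior, every Bayes--Nash equilibrium has expected total revenue at least
\[
\Big(\min_n\rho_n\Big)T\ex V(\bc)-N(2\sqrt T+2).
\]
Under the weighted rule with two equal sellers, the factor is $2(\sqrt2-1)>0.828$.
\end{pro}

\section{Conclusions}
\label{sec:conclusions}

When the price density does not rise too much, a seller's own sales record is an adequate substitute for knowledge of its competitors' inventories. All equilibria then divide nearly the whole cartel revenue in the same way. For weighted selection and continuous positive densities, we found the exact point at which this conclusion fails for approximate equilibria. We have not determined the threshold for exact or sequential equilibria, or for independent priors with three or more sellers. Nor do we claim that the factor $\rho_n$ is best possible.

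\appendix

\section{Proof of Theorem~\ref{thm:secure}}
\label{sec:proof1}

We analyze an \emph{overdraft process}. It agrees with the game until seller $n$ runs out of stock. From then on, $n$ continues its strategy as though it had stock, and the competitors reject everything. The true revenue of $n$ is at least its overdraft revenue minus $(\sum_tS_t-C)^+$. The one-period inequalities of Sec.~\ref{sec:balance} hold in every period of this process, and $\ex\sum_tu_{m,t}\le Tc_m$ for $m\ne n$.

\subsection*{Validity of (1)}

Put $\xi_t=S_t-c$. No sale occurs when $Z_{t-1}\ge\sqrt C$. Therefore
\begin{equation}
\label{eqn:lead}
Z_t\le\sqrt C+1,\qquad \sum_t\xi_t^2\le\sum_t(S_t+c)\le2C+\sqrt C+1 .
\end{equation}
For $\alpha\ge0$, apply $((z+\xi)^+)^2\le(z^+)^2+2z^+\xi+\xi^2$ with $z=Z_{t-1}-\alpha\sqrt C$, and sum over $t$. This gives
\begin{equation}
\label{eqn:telescope}
\sum_t(y_t-\alpha)^+\xi_t\ge-\frac{1}{2\sqrt C}\sum_t\xi_t^2\ge-\sqrt C-1 .
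\end{equation}
Now sum \eqref{eqn:key}, take expectations, and use \eqref{eqn:telescope} with $\alpha=0$. The expected overdraft revenue is at least $Tv_n-\sqrt C-1$. By \eqref{eqn:lead}, at most $\sqrt C+1$ units are oversold.

\subsection*{Validity of (2)}

We first claim that in every period
\begin{equation}
\label{eqn:extended}
r_t-E_t^++\sum_{m\ne n}b_m(u_{m,t}-c_m)\ge v_n+y_t\ex_t\xi_t+2\kappa(\bar y_t-y^*)^2+E_t^2 ,
\end{equation}
where $\ex_t$ conditions on the past. For $y_t\in[0,1]$ this follows from \eqref{eqn:key}. For $y_t<0$, use \eqref{eqn:key} at $0$ and $y_t\xi_t\le-E_t^2$. For $y_t>1$, use \eqref{eqn:key} at $1$, where $r_t=s_t=0$, together with
\[
y_t\xi_t=-(1+E_t)(c+E_t)\le-c-E_t-E_t^2 .
\]

In all three cases $S_t-c\le\xi_t+E_t^+$, so at most $Z_T^++\sum_tE_t^+$ units are oversold. Summing \eqref{eqn:extended}, we see that the true expected revenue is at least $Tv_n+\ex L$, where
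\[
L=\sum_t\big[y_t\xi_t+2\kappa(\bar y_t-y^*)^2+E_t^2\big]-Z_T^+ .
\]

We bound $L$ on every path. Let $\tau_t=M+T-t$, and define
\begin{align*}
Q_t(y)&=yZ_t-\kappa My^2-\kappa\sum_{j\le t}(y_j-y)^2,\\
\Phi_t&=\max_{y\in\mathbb R}Q_t(y)+\frac{Z_t^2}{2\kappa\tau_t} .
\end{align*}
The first term of \eqref{eqn:averaged} is the maximizer $\hat y$ of $Q_{t-1}$. Call the second term $a=Z_{t-1}/(\kappa\tau_t)$. Since $\kappa\le1/4$, we have $M\ge16$, and completing the square yields
\begin{align*}
\max Q_t-\max Q_{t-1}&=\hat y\xi_t-\kappa a^2+\frac{(\xi_t+2\kappa a)^2}{4\kappa(M+t)}\\
&\le\hat y\xi_t-\frac{\kappa a^2}{2}+\frac{\xi_t^2}{2\kappa(M+t)} .
\end{align*}
Since $\tau_{t-1}=\tau_t+1$, we also have
\[
\frac{Z_t^2}{2\kappa\tau_t}-\frac{Z_{t-1}^2}{2\kappa\tau_{t-1}}\le a\xi_t+\frac{\kappa a^2}{2}+\frac{\xi_t^2}{2\kappa\tau_t} .
\]
Let $e_t=1/(M+t)+1/\tau_t$, so that $e_t\le\kappa/2$ and $\sum_te_t\le2\log(1+T)$. Adding the two bounds and using $\xi_t^2\le2+2E_t^2$ gives
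\begin{equation}
\label{eqn:potential}
\Phi_t-\Phi_{t-1}\le y_t\xi_t+e_t/\kappa+E_t^2/2 .
\end{equation}
At the start, $\Phi_0=0$. At the end, $\kappa M=4$ and $y^*Z+Z^2/8\ge Z^+-2$ give
\begin{align*}
\Phi_T\ge Q_T(y^*)+Z_T^2/8&\ge Z_T^+-6-\kappa\sum_t(y_t-y^*)^2\\
&\ge Z_T^+-6-\sum_t\big[2\kappa(\bar y_t-y^*)^2+E_t^2/2\big].
\end{align*}
Summing \eqref{eqn:potential} now shows that $L\ge-6-(2/\kappa)\log(1+T)$.

\subsection*{Validity of (3)}

Fix $w\in[0,1]$ and let $z=G(w)$. Let $A$ be the smallest of the sets $A[z']$, $z'\le z$, that contains $n$, and put
\[
\ell_w(u)=z\phi_n(A)-\sum_{m\notin A}h_{mn}(A)u_m .
\]
Then $\ell_w(\bc)\ge g_n(z)$. If $n\in A[z]$, this is \eqref{eqn:fluid}. Otherwise, let the argument of \eqref{eqn:fluid} increase to the point at which $n$ sells out.

Write $k=\lambda_nz$ and $k'=\mu_nz$. Let $\chi_w$ be the affine function that agrees with $\min\{c,\cdot\}$ at $k$ and $k'$, taken to be constant if $k=k'$. It is nondecreasing, and it lies below $\min\{c,\cdot\}$ on $[k,k']$. The number $\max\{k,\ell_w(u)\}$ belongs to that interval. For $w\ge y$ it is at most $X(w)$, by \eqref{eqn:level}. Hence \eqref{eqn:layers} gives
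\[
r-y(s-c)\ge\int_0^1\min\big\{c,\max\{k,\ell_w(u)\}\big\}\,dw\ge\int_0^1\chi_w(\ell_w(u))\,dw .
\]
The last integral is affine and nonincreasing in $u$. Summing as in (1), we find that pacing earns at least
\[
T\int_0^1\chi_w\big(g_n(G(w))\big)\,dw-2\sqrt C-2 .
\]

It remains to check that $\chi_w(g)\ge\rho_ng$ for $g=g_n(z)\le\min\{c,k'\}$. If $c\le k$ or $c\ge k'$, then $\chi_w(g)\ge g$. Otherwise, $\chi_w(0)\ge0$ implies $\chi_w(g)\ge g\,\chi_w(c)/c$, and
\[
\frac{\chi_w(c)}{c}=\frac{c+kk'/c-2k}{k'-k}\ge\frac{2\sqrt k}{\sqrt k+\sqrt{k'}}=\rho_n .
\]
This completes the proof. $\Box$

\section{Proof of Theorem~\ref{thm:converse}}
\label{sec:proof2}

Write $\pi=\pi_n$ and $\gamma=1-\pi$. The index $m$ ranges over the competitors of $n$. Let
\[
R(z)=\int_0^1\min\{z,G(w)\}\,dw=\min_{y\ge0}\,[\Psi(y)+yz].
\]
The minimum is attained at $y=R'(z)$, which equals $G^{-1}(z)$ for $z\le G(0)$ and $0$ beyond. The function $R'$ is Lipschitz, and $R$ is $C^2$ on $(0,G(0))$. A total of $k$ units sold over $\tau$ periods earns at most $\tau R(k/\tau)$ in expectation.

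Suppose $c_m=\pi_mx$ for all $m$, and $c_n=c\ge\pi x$. Then $g_m(z)=\pi_m\min\{z,x\}$ and $g_n(z)=\min\{c,z-\gamma\min\{z,x\}\}$. The shares are therefore
\[
v_m=\pi_mR(x),\qquad v_n=W(c,x):=R(c+\gamma x)-\gamma R(x).
\]

\subsection*{A continuation profile}

Suppose that $\tau$ periods remain and the inventories are $\bd$. Put $c'=d_n/\tau$, $x_m=d_m/(\pi_m\tau)$ and $\bar x=\max_mx_m$. In the \emph{continuation profile}, seller $n$ starts pacing afresh. Each competitor $m$ does the same, but adds $R'(x_m)$ to its threshold. Each seller uses only its own inventory.

\begin{lem}
\label{lem:continuation}
Suppose that $0<x_m<G(0)$ for all $m$, that $\pi\bar x\le c'\le1$, and that $c'$ is bounded below by a positive constant. The following bounds hold in expectation, up to errors $O(\sqrt\tau)$.
\begin{itemize}
\item[(a)] A competitor $m$ who follows the profile earns at least $\tau\pi_mR(x_m)$, whatever the others do.
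\item[(b)] If all sellers follow it, seller $n$ earns at least $\tau W(c',\bar x)$.
\item[(c)] If seller $n$ follows it, the competitors jointly earn at most $\tau\gamma R(\bar x)$, whatever they do.
\end{itemize}
\end{lem}
{\bf Proof } (a) Use the overdraft process and the notation $r,s,Z,\xi$ for seller $m$. At any threshold $y$ we have $r-ys\ge\pi_m\Psi(y)$, and so
\[
r\ge\pi_mR(x_m)+y(s-\pi_mx_m).
\]
The bounds \eqref{eqn:lead} still hold, and \eqref{eqn:telescope} applies to the pacing part of the threshold. The constant part contributes $R'(x_m)\ex Z_\tau$. When $Z_{t-1}<0$, the threshold is $R'(x_m)$, so $\ex_t\xi_t\ge0$. Hence $\ex(Z_t^-)^2\le\ex(Z_{t-1}^-)^2+1$, which gives $\ex Z_\tau\ge-\sqrt\tau$.

(b) Put $\alpha=R'(\bar x)$. The competitors accept only prices above $\alpha$, so $X(w)\ge G(w)-\gamma\min\{G(w),\bar x\}$ for $w\ge y$. By \eqref{eqn:layers}, $r-y(s-c')\ge W(c',\bar x)$. Conclude by \eqref{eqn:lead} and \eqref{eqn:telescope}.

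(c) By \eqref{eqn:lead}, at most $(\sqrt\tau+1)/c'$ periods remain when $n$ sells out. We may therefore work in its overdraft process. Let $r'$ and $u$ be the competitors' joint expected revenue and sales in a period. We claim that
\begin{equation}
\label{eqn:cap}
r'-\alpha u+(y-\alpha)^+(s-c')\le\gamma\Psi(\alpha).
\end{equation}
For $y\le\alpha$ this holds because the competitors obtain each price above $\alpha$ with probability at most $\gamma$. For $y>\alpha$, consider the contribution of a price $p$ to $r'-\alpha u+(y-\alpha)s$. It is at most $(p-\alpha)^+$ if $p\le y$, and at most $(y-\alpha)+\gamma(p-y)$ if $p>y$. The expectation is thus at most
\[
\Psi(\alpha)-\pi\Psi(y)\le\gamma\Psi(\alpha)+\pi\bar x(y-\alpha),
\]
which proves \eqref{eqn:cap}. Sum over time, and use \eqref{eqn:telescope}, $\sum_md_m\le\tau\gamma\bar x$ and $\Psi(\alpha)+\alpha\bar x=R(\bar x)$. $\Box$

\medskip
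Suppose in addition that $|x_m-x|\le\Delta/\tau$ for all $m$. Up to $O(\sqrt\tau+\Delta)$, the profile then pays
\begin{equation}
\label{eqn:payoffs}
\tau\pi_mR(x)\ \text{ to each } m,\qquad\tau W(c',x)\ \text{ to } n,
\end{equation}
and no unilateral deviation pays more. For a deviation by $n$, subtract (a) from the bound on total revenue. For a deviation by $m$, subtract the other competitors' guarantees (a) from (c).

\subsection*{The prior}

Choose $0<\beta_0<\alpha_0<1$ with $f(\beta_0)<\gamma f(\alpha_0)$. Put $x_0=G(\alpha_0)$ and $c=G(\beta_0)-\gamma x_0$, so that $\pi x_0<c<1$. For small $\zeta>0$, define two states by
\[
\alpha^\pm=\alpha_0\pm\zeta,\qquad x^\pm=G(\alpha^\pm),\qquad\beta^\pm=R'(c+\gamma x^\pm).
\]
Let $\langle\cdot\rangle$ denote the average over the two states, and put $\bar\beta=\langle\beta\rangle$. We have $\Psi''=f$, and $d\beta/d\alpha=\gamma f(\alpha_0)/f(\beta_0)$ at $\alpha_0$. Taylor's formula gives
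\begin{align*}
J&:=\langle\Psi(\beta)-\gamma\Psi(\alpha)\rangle-\big[\Psi(\bar\beta)-\gamma\Psi(\alpha_0)\big]\\
&\phantom{:}=\frac{\gamma f(\alpha_0)}{2}\left(\frac{\gamma f(\alpha_0)}{f(\beta_0)}-1\right)\zeta^2+o(\zeta^2).
\end{align*}
Fix $\zeta$ so small that $J>0$ and, in both states,
\begin{equation}
\label{eqn:open}
0<x<c+\gamma x<G(0),\qquad\beta<\alpha_0,\qquad R(x_0)-\alpha x_0>\gamma\Psi(\alpha).
\end{equation}
This is possible because \eqref{eqn:open} holds at $\zeta=0$. The inventories are $C_n=\lfloor cT\rfloor$ and $C_m=\lfloor\pi_mx^\pm T\rfloor$, with the same sign for all $m$. Rounding changes the quantities below by $O(1)$.

\subsection*{Validity of (1)}

Let $T_1=\lfloor\theta T\rfloor$. Take $\theta>0$ so small that, for large $T$, every inventory vector reachable by period $T_1$ satisfies the hypotheses of Lemma~\ref{lem:continuation}. The competitors \emph{conceal} the state as follows. Through period $T_1$ they all accept exactly the prices above $\alpha_0$. After that they follow the continuation profile.

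By (a), the expected revenue of $n$ in the last $\tau=T-T_1$ periods is at most $\Omega(\tau,\bd)+O(\sqrt T)$, where
\[
\Omega(\tau,\bd)=\tau R\Big(\frac{d_n+\sum_md_m}{\tau}\Big)-\sum_m\pi_m\tau R\Big(\frac{d_m}{\pi_m\tau}\Big).
\]
At the unrounded initial point, $\Omega=TW(c,x)$. Its partial derivatives there in $\tau$, $d_n$ and $d_m$ are $\Psi(\beta)-\gamma\Psi(\alpha)$, $\beta$ and $\beta-\alpha$.

Let $Y$ and $S$ be the revenue and sales of $n$ through $T_1$, and let $S'$ be the competitors' sales. By Taylor's formula, the expected total revenue of $n$ in either state is at most
\[
TW(c,x)+\ex[Y-\beta S+(\alpha-\beta)S']-T_1[\Psi(\beta)-\gamma\Psi(\alpha)]+O(\theta^2T+\sqrt T).
\]
The law of $(Y,S,S')$ is the same in both states. So the average of the second term is $\ex[Y-\bar\beta S+(\alpha_0-\bar\beta)S']$.

A price $p\le\alpha_0$ contributes at most $(p-\bar\beta)^+$ to this expression. A price $p>\alpha_0$ contributes $\alpha_0-\bar\beta$ if $n$ rejects, and the larger amount $(p-\bar\beta)-\gamma(p-\alpha_0)$ if $n$ accepts. Each period thus contributes at most $\Psi(\bar\beta)-\gamma\Psi(\alpha_0)$ in expectation. Writing $\overline W=\langle W(c,x)\rangle$ and fixing $\theta$ small enough, we conclude that $n$ earns at most
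\begin{equation}
\label{eqn:punish}
T\big(\overline W-\theta J/2\big)+O(\sqrt T).
\end{equation}

\subsection*{Validity of (2)}

The equilibrium opens with $T_0=\lfloor\sigma_0T\rfloor$ scripted periods, where $\sigma_0\in(0,\theta)$ is chosen below. Assign these periods to the competitors so that $m$ owns $t\pi_m/\gamma+O(1)$ of the first $t$. The owner accepts exactly the prices above $\alpha_0$. All other sellers, including $n$, reject everything.

A \emph{breach} is a sales outcome other than the scripted one, and it is publicly observed. If the first breach is a sale by $n$, the competitors conceal the state through $T_1$, as in (1). After any other first breach, or after $T_0$ if there is none, everyone adopts the continuation profile. A deviation by $n$ alone can cause only the first kind of breach. A deviation by one competitor can cause only the second.

The scripted outcomes are functions of the prices. Let $\Delta$ be the largest difference, over all $m$ and $t\le T_0$, between the scripted sales or revenue of $m$ and the respective values $t\pi_mx_0/\gamma$ and $t\pi_mR(x_0)/\gamma$. Doob's inequality gives $\ex\Delta=O(\sqrt T)$.

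\emph{The competitors.} In either state, put
\[
x(\sigma)=\frac{x-\sigma x_0/\gamma}{1-\sigma},\qquad H(\sigma)=\frac{\sigma R(x_0)}{\gamma}+(1-\sigma)R(x(\sigma)).
\]
By \eqref{eqn:open}, $H'(0)=(R(x_0)-\alpha x_0)/\gamma-\Psi(\alpha)>0$. Choose $\sigma_0$ so that $H$ increases on $[0,\sigma_0]$ in both states.

Suppose $m$ deviates and the opening ends after period $t\le T_0$. By \eqref{eqn:payoffs}, its past revenue plus its conditional expected future revenue is at most $T\pi_mH(t/T)+O(\sqrt T+\Delta)$. Its expected revenue is therefore at most $T\pi_mH(\sigma_0)+O(\sqrt T)$. Compliance earns this amount up to $O(\sqrt T)$.

\emph{Seller $n$.} By \eqref{eqn:payoffs}, compliance earns $TW_0$ up to $O(\sqrt T)$, where
\[
W_0=(1-\sigma_0)\Big\langle W\Big(\frac{c}{1-\sigma_0},x(\sigma_0)\Big)\Big\rangle .
\]
The opening reveals nothing about the state, whatever $n$ does. Given an opening without a breach, $n$ can earn at most $TW_0+O(\sqrt T+\Delta)$.

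Given a breach, repeat the derivation of \eqref{eqn:punish} conditionally on the history, bounding the contribution of each elapsed period by $1$. This shows that $n$ earns at most $T(\overline W-\theta J/2+\sigma_0)+O(\sqrt T)$. Since $W_0\to\overline W$ as $\sigma_0\to0$, we can fix $\sigma_0$ with $\overline W-\theta J/2+\sigma_0<W_0$. The profile is then an $O(\sqrt T)$-equilibrium.

\emph{The loss.} No price in $(\beta,\alpha_0]$ is accepted during the opening. Write each accepted price as $\beta+(P_t-\beta)$. The expected total revenue in either state is then at most
\[
T\big[\beta(c+\gamma x)+\Psi(\beta)\big]-T_0\int_\beta^{\alpha_0}(p-\beta)f(p)\,dp .
\]
The first term is $TR(c+\gamma x)=TV(\bc)+O(1)$, and the integral is a positive constant.

\subsection*{Validity of (3)}

By (a), each competitor can secure its share up to $O(\sqrt T)$. It suffices to show that an informed seller $n$ can do the same. Suppose $\tau$ periods remain, $n$ holds $d$ units, and the competitors hold $d'$ in total. Now put
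\[
x=\min\Big\{\frac{d'}{\gamma\tau},\frac{d}{\pi\tau}\Big\},\qquad\alpha=R'(x),\qquad\beta=R'\Big(\frac d\tau+\gamma x\Big)\le\alpha .
\]
On both sides of the switch in the minimum, the function $\tau W(d/\tau,x)$ has partial derivatives $\Psi(\beta)-\gamma\Psi(\alpha)$, $\beta$ and $\beta-\alpha$ in $\tau$, $d$ and $d'$. It is therefore $C^1$. Because $R'$ is Lipschitz and vanishes beyond $1$, these derivatives change by $O(1/\tau)$ in one period when $\tau\ge2$.

Let $n$ accept exactly the prices above $\beta$. This is feasible, since $\beta=1$ when $d=0$. Whatever the competitors do, a price $p$ contributes at least $(p-\beta)^+-\gamma(p-\alpha)^+$ to $r-\beta s+(\alpha-\beta)u$. This quantity is thus at least $\Psi(\beta)-\gamma\Psi(\alpha)$. Hence the revenue collected so far plus $\tau W(d/\tau,x)$ has expected increment at least $-O(1/\tau)$. The last period costs at most $1$. Summing over $\tau$, seller $n$ secures its share up to $O(\log T)$. $\Box$

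\end{document}
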